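# An Infeasible Interior-Point Algorithm for Mixed Symmetric Cone LCPs under a Minty-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infeasible interior-point algorithm is given for mixed symmetric cone linear complementarity problems whose matrix need not be symmetric or positive semidefinite. Instead, one solution is assumed to satisfy a Minty-type inequality. Let $r$ be the rank of the cone, let $\rho$ be a known bound on this solution and on the matrix, and let $L=2\ln(100r\rho/\varepsilon)$. If the problem is star-monotone at the solution, as every monotone problem is, an $\varepsilon$-solution is found with $O(\sqrt r\,L)$ iterations and matrix factorizations. Under the Minty condition alone, which covers pseudomonotone problems, $O(rL)$ iterations suffice, each with $O(\log L)$ factorizations.

*2020 Mathematics Subject Classification.* 90C33, 90C51.

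*Key words and phrases.* Mixed linear complementarity problem, Symmetric cone, Interior-point methods, Minty condition, Polynomial complexity.

## 1. Introduction

Mixed symmetric cone linear complementarity problems (MSLCPs) provide a common form for the optimality conditions of linear, quadratic, second-order cone and semidefinite optimization.

Let $\mathcal V$ be a Euclidean Jordan algebra (EJA) of dimension $n$ and rank $r$, with symmetric cone $\mathcal K$. Let $\mathcal U$ be a Euclidean space of dimension $m$. Given a linear operator $M$ on $\mathcal J=\mathcal V\times\mathcal U$ and $q\in\mathcal J$, write $u=(x,y)$ and
$$R(u,s)=(s,0)-Mu-q .$$
The MSLCP asks for $(x,y,s)\in\mathcal K\times\mathcal U\times\mathcal K$ with $R(u,s)=0$ and $x\circ s=0$. A triple in $\mathcal K\times\mathcal U\times\mathcal K$ is an *$\varepsilon$-solution* if $\langle x,s\rangle\le\varepsilon$ and $\|R(u,s)\|\le\varepsilon$.

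Roos [18] introduced full-Newton step infeasible interior-point methods (IPMs) for linear optimization. Nakhaei Amroudi, Shojaeifard and Pirhaji [15] gave a method of this type for MSLCPs in which $M$ is symmetric positive semidefinite and its $\mathcal U$-block $M_{22}$ is positive definite. Their Theorem 4.11 states an iteration bound of order $r\log(1/\varepsilon)$. For monotone problems over symmetric cones, the order $\sqrt r\log(1/\varepsilon)$ is attained by the homogeneous algorithm of Yoshise [22], and Lin and Yoshise [11] gave the homogeneous model for mixed problems. For linear optimization, Jiang et al. [8] reduced the arithmetic cost to matrix multiplication time.

The standard nonmonotone class for IPMs consists of the $P_*(\kappa)$ matrices of Kojima et al. [9]; see [12, 23] for recent bounds. These matrices have no negative principal minor. Outside this class, the bounds of Ye and Pardalos [21] depend polynomially on a condition number, and those of Ye [20] on $1/\varepsilon$. Hinder et al. [6] obtained first-order bounds, polynomial in $1/\varepsilon$, for star-convex and quasar-convex minimization. Bounds polynomial in $\log(1/\varepsilon)$ were proved by Lee and Valiant [10] for star-convex minimization, and by Anagnostides et al. [2] for variational inequalities under the Minty condition. These last two works are the closest to ours in their hypotheses. They allow nonlinear problems, but they use ellipsoid methods, whose iteration counts grow with the dimension.

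In this paper we show that iteration bounds in terms of the rank need an inequality at one solution only. Let $0<\varepsilon\le1\le\rho$ and
$$X=(100r\rho/\varepsilon)^2,\qquad L=\ln X .$$
We assume that the MSLCP has a solution $(x^*,y^*,s^*)$, with $u^*=(x^*,y^*)$, such that
$$\max\{\|x^*\|_\infty,\ \|s^*\|_\infty,\ \|y^*\|,\ \|M\|\}\le\rho, \tag{1.1}$$
and such that, for some $\gamma\in[-1/(600rL),\,1]$,
$$\langle u-u^*,Mu+q\rangle\ge\gamma\langle x,s^*\rangle\qquad\text{for all }u=(x,y)\in\mathcal K\times\mathcal U. \tag{1.2}$$

For $\gamma=1$, (1.2) says that $\langle u-u^*,M(u-u^*)\rangle\ge0$ on $\mathcal K\times\mathcal U$. We call this *star-monotonicity*; it holds whenever $M$ is positive semidefinite. For $\gamma=0$, (1.2) is the *Minty condition*; it holds whenever $u\mapsto Mu+q$ is pseudomonotone on $\mathcal K\times\mathcal U$. Put
$$\Gamma=\gamma\ \text{ if $M$ is symmetric},\qquad \Gamma=2\gamma-1\ \text{ otherwise}.$$

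Under (1.1) and (1.2), our algorithm needs $O(rL)$ iterations, each with $O(\log L)$ factorizations. If $\Gamma\ge1/r$, it needs only $O(\sqrt{r/\Gamma}\,L)$ factorizations in total (Theorem 4.7). This improves the bound of [15] by a factor of order $\sqrt r$ and replaces its definiteness and symmetry assumptions by star-monotonicity. For monotone problems the order $\sqrt r\,L$ is known, as noted above. To our knowledge, the bounds for the nonmonotone classes (1.2) are new.

Several ingredients come from earlier work. The iteration is an inexact Bregman proximal point method [3], whose relation to central paths was studied in [7]. Accumulating linear terms against a self-concordant barrier, and the resulting regret inequality, follow Abernethy et al. [1]. Steps on Dikin ellipsoids for nonconvex quadratics were used by Ye [19]. The search for a multiplier that gives a step of prescribed length resembles [13], and its degenerate case is handled as in Moré and Sorensen [14]. Our contribution is the analysis. It balances the regret inequality against the decrease of a merit function, and it shows that the iterates stay in a region where (1.2) holds with a positive constant.

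Section 2 collects the facts that we use and gives two examples. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 contains some remarks.

## 2. Preliminaries

We refer to [4] for EJAs. The identity of $\mathcal V$ is $e$, the inner product is $\langle x,s\rangle=Tr(x\circ s)$, and $\|x\|_\infty$ is the largest absolute eigenvalue of $x$. The symbol $\|\cdot\|$ denotes Euclidean norms and the induced operator norms. We write $x\preceq x'$ if $x'-x\in\mathcal K$. If $a_+$ is the projection of $a\in\mathcal V$ onto $\mathcal K$, the spectral decomposition gives
$$a_+-a\in\mathcal K,\qquad a_+\circ(a_+-a)=0. \tag{2.1}$$
As usual, arithmetic and spectral decompositions are taken to be exact.

The function $-\ln\det x$ is a self-concordant barrier for $\mathcal K$ with parameter $r$ [5]. The function $-\ln(4\rho^2-\|y\|^2)$ is a self-concordant barrier for a ball, with parameter $1$. Parameters add when barriers are added [17].

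Let $F$ be a self-concordant barrier with parameter $\vartheta$ for a compact convex set $C$ with nonempty interior. For $z\in\operatorname{int}C$ put
$$H_z=\nabla^2F(z),\qquad \|h\|_z=\langle h,H_zh\rangle^{1/2},\qquad \|g\|_z^*=\langle g,H_z^{-1}g\rangle^{1/2}.$$

**Lemma 2.1** (Section 4.1, [16]). *Let $z\in\operatorname{int}C$ and $t=\|h\|_z$. If $t<1$, then $z+h\in\operatorname{int}C$ and*
$$(1-t)^2H_z\preceq H_{z+h}\preceq(1-t)^{-2}H_z,\qquad \|\nabla F(z+h)-\nabla F(z)-H_zh\|_z^*\le\frac{t^2}{1-t}.$$
*For any $t$, if $z+h\in\operatorname{int}C$, then*
$$F(z+h)\ge F(z)+\langle\nabla F(z),h\rangle+t-\ln(1+t).$$

**Lemma 2.2** (Proposition 2.3.2, [17]). *If $z\in\operatorname{int}C$, $w\in C$ and $0<\theta\le1$, then*
$$F(\theta z+(1-\theta)w)\le F(z)+\vartheta\ln(1/\theta).$$

For $u=(x,y)\in\mathcal K\times\mathcal U$ define
$$\sigma(u)=\langle x,s^*\rangle=\langle x-x^*,s^*\rangle\ge0,\qquad \psi(u)=\langle u-u^*,Mu+q\rangle .$$
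Then (1.2) reads $\psi\ge\gamma\sigma$. Since $Mu^*+q=(s^*,0)$,
$$\psi(u)=\sigma(u)+\langle u-u^*,M(u-u^*)\rangle. \tag{2.2}$$

The following examples, on the nonnegative orthant with $m=0$, satisfy $\psi\ge\gamma\sigma$ and lie in no class $P_*(\kappa)$.

**Example 2.3.** Let $x^*$ solve a monotone LCP $(M_0,q)$ and have $k\ge2$ zero coordinates. Let $N$ be entrywise nonnegative and supported on the corresponding principal submatrix. Then $x^*$ solves $(M_0+N,q)$, and $\gamma=1$ is valid because $\langle x-x^*,N(x-x^*)\rangle=\langle x,Nx\rangle\ge0$. Suppose that this submatrix of $N$ has zero diagonal and equal, sufficiently large off-diagonal entries. Then $M_0+N$ has a negative principal minor, and its symmetric part has at least $k-1$ negative eigenvalues.

**Example 2.4.** For $t>-1/6$, let
$$M=\begin{bmatrix}1&3/2\\3/2&1\end{bmatrix},\qquad q=\begin{pmatrix}-1\\t-1/2\end{pmatrix}.$$
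The only solution is $x^*=(1,0)$, $s^*=(0,1+t)$, and
$$\psi(x)=(x_1+x_2-1)^2+x_1x_2+tx_2 .$$
The largest valid $\gamma$ is therefore $t/(1+t)$, with equality at $x=(0,1)$. For $t<0$ even the Minty condition fails.

## 3. Infeasible Interior-point Algorithm for MSLCPs

From now on (1.1) and (1.2) are assumed. The algorithm works with a compact set $C$, a barrier $F$, a quadratic merit function $f$ and an affine map $G$. Let
$$\mathcal I=\{x:0\preceq x\preceq2\rho e\},\qquad \mathcal B=\{y:\|y\|\le2\rho\}.$$
We distinguish three cases.

**Case I: $M$ is symmetric.** Take $z=u$, $C=\mathcal I\times\mathcal B$ and
$$f(z)=\tfrac12\langle u,Mu\rangle+\langle q,u\rangle,\qquad G=\nabla f .$$

**Case II: $M$ is not symmetric and $\Gamma\ge1/r$.** Take $z=(u,s)$, $C=\mathcal I\times\mathcal B\times\mathcal I$ and
$$f(z)=\langle x,s\rangle+\tfrac12X^2\|R(u,s)\|^2,\qquad G=\nabla f .$$

**Case III: $M$ is not symmetric and $\Gamma<1/r$.** Take $z$, $C$ and $f$ as in Case II, and
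$$G(z)=\nabla f(z)+X\,(Mu+q,\ 0).$$

The barrier $F$ is the sum of $-\ln(4\rho^2-\|y\|^2)$ and one term $-\ln\det(\cdot)-\ln\det(2\rho e-\cdot)$ for each factor $\mathcal I$. Its parameter satisfies $\vartheta\le5r$. The starting point $z_0$ is $(\rho e,0)$ in Case I and $(\rho e,0,\rho e)$ otherwise. It satisfies $\nabla F(z_0)=0$ and need not be feasible for the MSLCP.

Let $A$ be the linear part of $G$, let $z^*\in C$ be the point given by the solution, and put
$$\Delta(z)=f(z)-f(z^*).$$
The diameter of $C$ is at most $D=5\rho\sqrt r$, and
$$X\ge10^4,\qquad D^2\le X/(400r). \tag{3.1}$$

To each $z\in C$ we attach a triple $T(z)$. In Cases II and III, $T(z)=z$. In Case I, $T(z)=(x',y',s')$, where $u'=(x',y')$ is the projection of $u-(Mu+q)/\rho$ onto $\mathcal K\times\mathcal U$ and
$$(s',0)=Mu+q+\rho(u'-u).$$

**Lemma 3.1.** *If $z\in C$ and $\Delta(z)\le1/X$, then $T(z)$ is an $\varepsilon$-solution.*

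*Proof.* In Cases II and III we have $f(z^*)=0$. Hence $\langle x,s\rangle\le1/X\le\varepsilon$ and $\|R\|^2\le2/X^3\le\varepsilon^2$.

In Case I, (2.2) gives
$$\Delta=\tfrac12(\psi+\sigma)\ge\tfrac12(1+\gamma)\sigma\ge0\quad\text{on }\mathcal K\times\mathcal U. \tag{3.2}$$
The projection satisfies $\langle Mu+q,u'-u\rangle\le-\rho\|u'-u\|^2$. Since $\|M\|\le\rho$, it follows that
$$0\le\Delta(u')\le\Delta(u)-\tfrac\rho2\|u'-u\|^2 .$$
By (2.1), $s'\in\mathcal K$ and $x'\circ s'=0$. Finally, $R(u',s')=(\rho I-M)(u'-u)$ has norm at most $\sqrt{8\rho/X}\le\varepsilon$. $\square$

Fix $\delta=1/50$. The algorithm maintains $z\in\operatorname{int}C$ and a vector $c$, initially $0$, that satisfy the proximity condition
$$\|g\|_z^*\le5\delta^2,\qquad\text{where } g=\nabla F(z)+c. \tag{3.3}$$
A step $d$ with multiplier $\lambda>0$ produces
$$z^+=z+d,\qquad c^+=c+G(z^+)/\lambda. \tag{3.4}$$
Linearizing the equation $\nabla F(z^+)+c^+=0$ gives the Newton system
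$$(A+\lambda H_z)\,d(\lambda)=-G(z)-\lambda g. \tag{3.5}$$

We call $\lambda$ *regular* if $A+\lambda H_z$ is positive definite (Cases I and II) or nonsingular (Case III). We call it *admissible* if it is regular and $\|d(\lambda)\|_z<\delta$. One Cholesky or Gaussian factorization decides admissibility. The error of an arbitrary step $d$ in (3.5) is measured by
$$\xi_\lambda(d)=H_zd+g+G(z+d)/\lambda ,$$
which is affine in $d$ and vanishes at $d(\lambda)$.

**Lemma 3.2.** *Suppose that (3.3) holds, that $\lambda$ is admissible and that $\lambda'=(1-\delta)\lambda$ is not. From the two factorizations one can compute a step $d$ with*
$$\|d\|_z=\delta,\qquad\|\xi_\lambda(d)\|_z^*\le3\delta^2 .$$

*Proof.* Write $H=H_z$ and $W=A+\lambda H$.

First let $\lambda'$ be regular, so that $d'=d(\lambda')$ satisfies $\|d'\|_z\ge\delta$. Choose $t\in(0,1]$ such that $d=(1-t)d(\lambda)+td'$ has $\|d\|_z=\delta$. Then $t\|d'\|_z\le2\delta$. Since $G(z+d')=-\lambda'(Hd'+g)$, we get $\xi_\lambda(d)=t\delta(Hd'+g)$. Its dual norm is at most $\delta(2\delta+5\delta^2)\le3\delta^2$.

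Now let $\lambda'$ be irregular. We find $w\ne0$ with
$$\|Ww\|_z^*\le\delta\lambda\|w\|_z. \tag{3.6}$$
In Case III, any nonzero null vector of $A+\lambda'H$ will do. In Cases I and II, the breakdown of the Cholesky factorization supplies $v\ne0$ with $\langle v,(A+\lambda'H)v\rangle\le0$, that is, $\langle v,Wv\rangle\le\delta\lambda\|v\|_z^2$. Put $w=W^{-1}Hv$. Since $W$ is positive definite,
$$\|v\|_z^4=\langle v,Ww\rangle^2\le\langle v,Wv\rangle\langle w,Ww\rangle\le\delta\lambda\|v\|_z^3\|w\|_z .$$
This proves (3.6), because $\|Ww\|_z^*=\|v\|_z$.

Choose $t>0$ such that $d=d(\lambda)+tw$ has $\|d\|_z=\delta$. Then $t\|w\|_z\le2\delta$, and $\xi_\lambda(d)=tWw/\lambda$ has dual norm at most $2\delta^2$. $\square$

**Lemma 3.3.** *We have $\|A\|D^2\le X^4$, and $\|G(z)\|D\le X^4$ for all $z\in C$. If (3.3) holds, then $\lambda=X^5$ is admissible.*

*Proof.* In all three cases,
$$\|A\|\le1+(1+\rho)^2X^2+\rho X\le6\rho^2X^2,\qquad\|G(z^*)\|\le(2+X)\rho\sqrt r\le XD .$$
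Hence $\|G(z)\|\le7\rho^2X^2D$ on $C$. The first two claims follow from $7\rho^2\le X$ and $D^2\le X$.

By Lemma 2.1, $\|h\|\le D\|h\|_z$ for all $h$. Thus $|\langle h,Ah\rangle|\le X^4\|h\|_z^2$ and $\|G(z)\|_z^*\le X^4$. So $\lambda=X^5$ is regular, and (3.5) gives
$$\|d(\lambda)\|_z\le\frac{X^4+5\delta^2X^5}{X^5-X^4}<\delta .\qquad\square$$

The multipliers are taken from the grid $X^5(1-\delta)^i$, $0\le i\le i_{\max}$. Here $i_{\max}=O(L)$ is the first index whose value is at most $X^{-3}$. An index is called admissible if its value is.

The *search from index $i$* first tests $i$.

- If $i$ is admissible, it tests $i+1,i+2,i+4,\dots$, truncated at $i_{\max}$, until it meets an inadmissible index or finds that $i_{\max}$ is admissible.
- Otherwise it tests $i-1,i-2,i-4,\dots$, truncated at $0$, until it meets an admissible index. This happens by Lemma 3.3.

Unless $i_{\max}$ was found admissible, the smaller of the last two tested indices is admissible and the larger is not. Bisection between them then gives an admissible $j$ such that $j+1$ is inadmissible. This does not require admissibility to be monotone in the index. A search that returns $j$ uses $O(\log(2+|j-i|))$ factorizations, and every search uses $O(\log L)$.

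> **Infeasible IPM for MSLCPs**
>
> **Input:** accuracy $\varepsilon$; bound $\rho$; the constant $\gamma$, if $M$ is not symmetric.
>
> **begin**
> &emsp; $z:=z_0$; $c:=0$; $i:=0$;
> &emsp; **while** $T(z)$ is not an $\varepsilon$-solution **do**
> &emsp;&emsp; *$\lambda$-update:* search from index $i$;
> &emsp;&emsp; **if** $i_{\max}$ was found admissible, with value $\lambda$, **then return** $T(z+d(\lambda))$;
> &emsp;&emsp; $i:=j$; $\lambda:=X^5(1-\delta)^j$;
> &emsp;&emsp; *step:* compute $d$ by Lemma 3.2;
> &emsp;&emsp; $z:=z+d$; then $c:=c+G(z)/\lambda$;
> &emsp; **end**
> &emsp; **return** $T(z)$;
> **end**

Figure 1. The infeasible algorithm

## 4. Analysis of the Method

We first check that the proximity condition is preserved, so that the algorithm is well defined.

**Lemma 4.1.** *Suppose that (3.3) holds, $\|d\|_z\le\delta$ and $\|\xi_\lambda(d)\|_z^*\le3\delta^2$. Then $z^+\in\operatorname{int}C$, and $(z^+,c^+)$ satisfies (3.3).*

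*Proof.* We have
$$\nabla F(z^+)+c^+=\big[\nabla F(z^+)-\nabla F(z)-H_zd\big]+\xi_\lambda(d).$$
By Lemma 2.1, $z^+$ is interior, and the dual norm of this vector at $z^+$ is at most
$$\frac1{1-\delta}\Big(\frac{\delta^2}{1-\delta}+3\delta^2\Big)\le5\delta^2 .\qquad\square$$

A large multiplier forces a large decrease of the merit function.

**Lemma 4.2.** *In Cases I and II, the step of Lemma 3.2 satisfies $f(z)-f(z^+)\ge\lambda\delta^2/3$.*

*Proof.* Since $G(z^+)=\lambda(\xi_\lambda(d)-g-H_zd)$, we have $\langle G(z^+),d\rangle\le\lambda(8\delta^3-\delta^2)$. Regularity of $\lambda$ gives $\langle d,Ad\rangle\ge-\lambda\delta^2$. Therefore
$$f(z)-f(z^+)=-\langle G(z^+),d\rangle+\tfrac12\langle d,Ad\rangle\ge\lambda\delta^2\big(\tfrac12-8\delta\big)\ge\tfrac13\lambda\delta^2 .\qquad\square$$

Progress for small multipliers will come from the quantity
$$\chi(z)=\langle G(z),z-z^*\rangle .$$

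### 4.1. Lower Bound for $\chi(z)$

Put
$$B=36rL,\qquad\eta=\frac1{8B},\qquad C_\eta=\eta z^*+(1-\eta)C\subseteq C .$$
Since $r\le\sqrt X/100$ and $X\ge10^4$, we have $16B\le5.76\sqrt X\ln X\le X$. Together with the range of $\gamma$, this gives
$$\eta/2\ge1/X,\qquad\gamma\ge-\eta/2. \tag{4.1}$$
The next lemma shows that (1.2) holds on $C_\eta$ with a positive constant, even if $\gamma\le0$.

**Lemma 4.3.** *If $z\in C_\eta$, then its component $u$ satisfies $\psi(u)\ge\sigma(u)/X$.*

*Proof.* Let $h=u-u^*$. The point $u^*+h/(1-\eta)$ lies in $\mathcal K\times\mathcal U$. Applying (1.2) and (2.2) at this point, we obtain
$$\frac{\sigma(u)}{1-\eta}+\frac{\langle h,Mh\rangle}{(1-\eta)^2}\ge\frac{\gamma\,\sigma(u)}{1-\eta}.$$
Thus $\langle h,Mh\rangle\ge-(1-\gamma)(1-\eta)\sigma(u)$. By (4.1),
$$(1-\gamma)(1-\eta)\le1-\eta/2\le1-1/X,$$
and (2.2) gives the result. $\square$

**Lemma 4.4.** *Let $z\in C_\eta$ and $\Delta(z)>1/X$. Then $\chi(z)\ge X^{-2}$. If $\Gamma\ge1/r$, then also $\chi(z)\ge\Gamma\Delta(z)/2$.*

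*Proof.* In Case I, $\chi=\psi$. Let $\gamma'=\max\{\gamma,1/X\}\in(0,1]$. By (1.2) and Lemma 4.3, $\psi\ge\gamma'\sigma\ge0$. Hence (3.2) gives $\psi\ge\gamma'(\psi+\sigma)/2=\gamma'\Delta$, and both claims follow.

In Cases II and III, $\Delta=f$. The definition of $R$ gives
$$\langle s,x-x^*\rangle=\psi+\langle R,u-u^*\rangle. \tag{4.2}$$
Since $R$ is affine and vanishes at $z^*$,
$$
\begin{aligned}
\langle\nabla f(z),z-z^*\rangle&=\langle s,x-x^*\rangle+\langle x,s-s^*\rangle+X^2\|R\|^2\\
&\ge\langle x,s\rangle+X^2\|R\|^2+\psi-\sigma-D\|R\| .
\end{aligned}\tag{4.3}
$$
Moreover, (3.1) and $\Delta>1/X$ imply
$$2D\|R\|\le\tfrac12X^2\|R\|^2+\frac{2D^2}{X^2}\le\tfrac12X^2\|R\|^2+\frac{\Delta}{200r}. \tag{4.4}$$

In Case II we have $1/2<\gamma\le1$. From (4.2) and $\langle s,x^*\rangle\ge0$ we get $\psi\le\langle x,s\rangle+D\|R\|$. Therefore
$$\sigma-\psi\le(\gamma^{-1}-1)\psi\le(\gamma^{-1}-1)\langle x,s\rangle+D\|R\| .$$
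Substitute this into (4.3), and use (4.4) and $2-\gamma^{-1}\ge\Gamma\ge1/r$. The result is
$$\chi\ge\Gamma\langle x,s\rangle+\tfrac12X^2\|R\|^2-\frac{\Delta}{200r}\ge\frac{\Gamma\Delta}2\ge\frac1{2rX}\ge X^{-2}.$$

In Case III, $\chi$ equals the left side of (4.3) plus $X\psi$. Lemma 4.3 gives $\psi-\sigma+X\psi\ge0$. By (4.4), $\chi\ge\Delta-\Delta/(200r)\ge X^{-2}$. $\square$

### 4.2. Upper Bound for $\sum_k\chi(z_k)/\lambda_k$

Let $(z_k,c_k)$ be the pair after $k$ steps, and let $\lambda_k$ be the multiplier of the step that produces it. Define
$$p=z^*+X^{-7}(z_0-z^*)\in\operatorname{int}C,\qquad\Phi(z,c)=F(p)-F(z)+\langle c,p-z\rangle .$$
By Lemma 2.2,
$$\Phi(z_0,0)\le7\vartheta L\le B-1. \tag{4.5}$$
If (3.3) holds and $t=\|p-z\|_z$, then Lemma 2.1 and the inequality $\ln(1+t)\le1+t/3$ give
$$\Phi(z,c)\ge t-\ln(1+t)-5\delta^2t\ge t/2-1. \tag{4.6}$$

The next lemma shows that a bound on $\Phi$ keeps the following iterate in $C_\eta$, where Lemma 4.4 applies.

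**Lemma 4.5.** *Assume the hypotheses of Lemma 4.1, and suppose that $\Phi(z,c)\le B-1$ and $\Delta(z^+)>1/X$. Then $z^+\in C_\eta$ and*
$$\Phi(z^+,c^+)\le\Phi(z,c)-\frac{\chi(z^+)}{2\lambda}+5\delta^3 .$$
*If $\|d\|_z=\delta$, the term $5\delta^3$ can be replaced by $-\delta^2/3$.*

*Proof.* By (4.6), $\|p-z\|_z\le2B$. Lemma 2.1 then gives
$$\|p-z^+\|_{z^+}\le\frac{2B+\delta}{1-\delta}<3B .$$
Hence $w=z^++(z^+-p)/(3B)$ lies in $C$, and $z^+=(p+3Bw)/(1+3B)$. This expresses $z^+$ as a convex combination of $z^*$, $z_0$ and $w$. The weight of $z^*$ is $(1-X^{-7})/(1+3B)\ge\eta$, so $z^+\in C_\eta$.

Lemmas 3.3 and 4.4 now yield
$$\langle G(z^+),z^+-p\rangle\ge\chi(z^+)-X^{-3}\ge\tfrac12\chi(z^+).$$
From (3.4) we have the identity
$$\Phi(z^+,c^+)-\Phi(z,c)=-\frac{\langle G(z^+),z^+-p\rangle}{\lambda}-\langle g,d\rangle-\big[F(z^+)-F(z)-\langle\nabla F(z),d\rangle\big].$$
Here $|\langle g,d\rangle|\le5\delta^3$, and the bracket is nonnegative. If $\|d\|_z=\delta$, the bracket is at least
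$$\delta-\ln(1+\delta)\ge\delta^2/2-\delta^3/3\ge\delta^2/3+5\delta^3 .\qquad\square$$

**Lemma 4.6.** *Suppose that $z_0,\dots,z_N$ have been generated and that all of them satisfy $\Delta(z_k)>1/X$. Then $z_1,\dots,z_N\in C_\eta$ and*
$$\frac{N\delta^2}3+\sum_{k=1}^N\frac{\chi(z_k)}{2\lambda_k}\le B, \tag{4.7}$$
*where every term of the sum is positive. If the next search finds $i_{\max}$ admissible, with value $\lambda$, then $\Delta(z_N+d(\lambda))\le1/X$.*

*Proof.* Start from (4.5) and apply Lemmas 4.1, 4.4 and 4.5 inductively. Step $k$ ends in $C_\eta$ and decreases $\Phi$ by at least $\delta^2/3+\chi(z_k)/(2\lambda_k)$, where $\chi(z_k)>0$. In particular, the bound $\Phi\le B-1$ persists. Since $\Phi\ge-1$ by (4.6), we obtain (4.7).

For the last claim, note that $d(\lambda)$ satisfies the hypotheses of Lemma 4.1 and that $\lambda\le X^{-3}$. If $\Delta(z_N+d(\lambda))>1/X$, then Lemmas 4.4 and 4.5 would give
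$$\Phi(z^+,c^+)\le B-1-X/2+5\delta^3<-1,$$
because $B\le X/16$. This contradicts (4.6). $\square$

### 4.3. Complexity Analysis

We can now prove the main result.

**Theorem 4.7.** *Let $0<\varepsilon\le1\le\rho$ and $L=2\ln(100r\rho/\varepsilon)$. Suppose that the MSLCP has a solution satisfying (1.1) and (1.2), where $-1/(600rL)\le\gamma\le1$. Let $\Gamma=\gamma$ if $M$ is symmetric, and $\Gamma=2\gamma-1$ otherwise. Then the algorithm in Figure 1 returns an $\varepsilon$-solution, and the following hold.*

*(i) It performs $O(rL)$ iterations, each with $O(\log L)$ factorizations of matrices of order at most $2n+m$.*

*(ii) If $\Gamma\ge1/r$, then the number of iterations and the total number of factorizations are both*
$$O\big(\sqrt{r/\Gamma}\;L\big).$$

*In particular, $O(\sqrt r\,L)$ factorizations suffice when $\gamma=1$. All implied constants are absolute.*

*Proof.* If $\Delta(z_0)\le1/X$, the algorithm stops at once by Lemma 3.1. Otherwise, let $N$ be the largest index such that $z_0,\dots,z_N$ are generated and all satisfy $\Delta_k:=\Delta(z_k)>1/X$. By (4.7), $N\le3B/\delta^2=O(rL)$.

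If iteration $N+1$ is performed, it produces a point with $\Delta\le1/X$. This follows from the maximality of $N$ or from the last claim of Lemma 4.6. By Lemma 3.1, the algorithm then returns an $\varepsilon$-solution. This proves (i).

Now let $\Gamma\ge1/r$, so that we are in Case I or II. Put
$$a_k=\frac{\lambda_k\delta^2}{3\Delta_k}\quad(1\le k\le N),\qquad h=\sqrt{\Gamma/r}\le1 .$$
Lemma 4.2 gives $\Delta_{k-1}\ge(1+a_k)\Delta_k$. Lemma 3.3 and the mean value theorem give $\Delta_0\le X^4$. Therefore
$$\sum_{k=1}^N\ln(1+a_k)\le\ln\frac{\Delta_0}{\Delta_N}\le5L. \tag{4.8}$$
On the other hand, Lemma 4.4 and (4.7) give
$$\sum_{k=1}^N\frac1{a_k}\le\frac{6}{\delta^2\Gamma}\sum_{k=1}^N\frac{\chi(z_k)}{\lambda_k}\le\frac{12B}{\delta^2\Gamma}. \tag{4.9}$$

For every $a>0$ we have
$$1+|\ln(a/h)|\le\frac2h\ln(1+a)+\frac ha. \tag{4.10}$$
For $a\le h$, this follows from $1+\ln t\le t$ with $t=h/a$. For $t=a/h\ge1$, we have $1+\ln t\le\ln(4t)\le2\ln(1+t)$, and concavity gives $h\ln(1+t)\le\ln(1+ht)$.

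Summing (4.10) and using (4.8) and (4.9), we obtain
$$N+\sum_{k=1}^N|\ln(a_k/h)|\le\frac{10L}h+\frac{12Bh}{\delta^2\Gamma}=O\big(\sqrt{r/\Gamma}\,L\big). \tag{4.11}$$
This bounds the number of iterations.

It remains to count factorizations. The first and last searches use $O(\log L)$ each. For $2\le k\le N$, search $k$ uses $O(1+|\ln(\lambda_k/\lambda_{k-1})|)$. Since $\Delta_k$ is decreasing,
$$\sum_{k=2}^N\Big|\ln\frac{\lambda_k}{\lambda_{k-1}}\Big|\le2\sum_{k=1}^N|\ln(a_k/h)|+5L .$$
Together with (4.11), this proves (ii). $\square$

**Remark 4.8.** In the setting of [15], $y$ can be eliminated. The remaining matrix $\widetilde M=M_{11}-M_{12}M_{22}^{-1}M_{21}$ is symmetric positive semidefinite, so $\gamma=1$. Assumption (4.15) of [15] gives $\|x^*\|_\infty\le\rho_p$, $\|s^*\|_\infty\le\rho_d$ and $\rho_p\|\widetilde M\|\le\rho_d$. For $\rho_p,\rho_d\ge1\ge\varepsilon$ we may take $\rho=\max\{\rho_p,\rho_d\}$. Theorem 4.7 then bounds the number of factorizations by
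$$O\Big(\sqrt r\,\Big(1+\log\frac{Tr(x^0\circ s^0)}\varepsilon\Big)\Big),\qquad x^0=\rho_pe,\quad s^0=\rho_de .$$
The bound stated in [15] is $188\,r\log\big(\max\{Tr(x^0\circ s^0),\|r^0\|\}/\varepsilon\big)$, where $r^0$ is the initial residual.

## 5. Concluding Remarks

We have shown that, given the bounds (1.1), the square-root iteration bound for MSLCPs needs only star-monotonicity at one solution. An iteration bound linear in the rank holds under the Minty condition, and under the small violation of it allowed in (1.2). The dimensions $n$ and $m$ do not appear in either bound.

For symmetric $M$ the algorithm does not use $\gamma$. For nonsymmetric $M$, the constant $\gamma$ only selects between Cases II and III. When it is unknown, the two versions can be run alternately until one produces an $\varepsilon$-solution.

We have not optimized the constants. It remains open whether a bound sublinear in $r$ holds under the Minty condition alone, or for nonsymmetric $M$ with $0<\gamma\le1/2$.

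## References

1. J. Abernethy, E. Hazan, and A. Rakhlin, *Competing in the dark: an efficient algorithm for bandit linear optimization*, Proc. COLT, 2008.
2. I. Anagnostides, G. Farina, T. Sandholm, and B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432, 2025.
3. J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res., 18 (1993), pp. 202-226.
4. J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.
5. O. Güler, *Barrier functions in interior point methods*, Math. Oper. Res., 21 (1996), pp. 860-885.
6. O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, Proc. COLT, 2020.
7. A.N. Iusem, B.F. Svaiter, and J.X. da Cruz Neto, *Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds*, SIAM J. Control Optim., 37 (1999), pp. 566-588.
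8. S. Jiang, R. Kyng, and G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.
9. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.
10. J.C.H. Lee and P. Valiant, *Optimizing star-convex functions*, Proc. FOCS, 2016.
11. Y. Lin and A. Yoshise, *A homogeneous model for mixed complementarity problems over symmetric cones*, Vietnam J. Math., 35 (2007), pp. 541-562.
12. H. Ma, L.A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.
13. R.D.C. Monteiro and B.F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim., 22 (2012), pp. 914-935.
14. J.J. Moré and D.C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4 (1983), pp. 553-572.
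15. A. Nakhaei Amroudi, A.R. Shojaeifard, and M. Pirhaji, *A full-NT step infeasible interior-point algorithm for mixed symmetric cone LCPs*, Sahand Commun. Math. Anal., 14 (2019), pp. 127-146.
16. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
17. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
18. C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM J. Optim., 16 (2006), pp. 1110-1136.
19. Y. Ye, *On affine scaling algorithms for nonconvex quadratic programming*, Math. Program., 56 (1992), pp. 285-300.
20. Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program., 80 (1998), pp. 195-211.
21. Y. Ye and P.M. Pardalos, *A class of linear complementarity problems solvable in polynomial time*, Linear Algebra Appl., 152 (1991), pp. 3-17.
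22. A. Yoshise, *Homogeneous algorithms for monotone complementarity problems over symmetric cones*, Pac. J. Optim., 5 (2009), pp. 313-337.
23. *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, preprint, arXiv:2612.43763.
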